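# A Classification of the Steering Uncertainty Regions on Which the Likelihood Never Has a Spurious Local Maximum

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum Likelihood (ML) estimation of a steering direction in complex Gaussian disturbance amounts to maximizing a ratio of Hermitian forms over an uncertainty region. When the region is given by one quadratic inequality, Semidefinite Programming (SDP) is known to find the global maximum. We ask for which regions every local maximum is global, whatever the data and the covariance. We answer this question for all nonempty closed sets of directions, with no smoothness or convexity assumption. Exactly two families qualify: complex subspaces from which pairwise disjoint Hermitian cones have been removed, and the directions of real-linear subspaces. On every other closed region, one suitable snapshot and covariance produce a local maximum which survives perturbations and whose value is an arbitrarily small fraction of the global one. It follows that a positive definite elliptical constraint which excludes some direction qualifies only if its shape matrix is a combination of the identity and the projector onto its center, although the SDP relaxation is tight for every ellipsoid. We also treat systems of conic constraints and adaptive detectors.

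**Index terms.** Fractional QCQP, Steering Direction Estimation, Spurious Local Maxima, Two-Piece Property.

## I. INTRODUCTION

Pointing and calibration errors make the steering vector of an array uncertain. A robust radar receiver therefore maximizes the likelihood over a region of plausible directions. De Maio, Huang, Palomar, Zhang, and Farina [1] considered the unit sphere cut by a general quadratic inequality. They showed that the resulting fractional Quadratically Constrained Quadratic Problem (QCQP) has a tight SDP relaxation. Their method handles cones, ellipsoids, and their exteriors alike. It leaves open whether these regions differ for a receiver that refines its estimate by local search, and which regions are safe for such a receiver.

Much is known about tightness, both for few constraints [2], [3], [4] and for non-intersecting constraints [5], [6]. Local optima have been studied for specific problems. The real trust-region problem has at most one local nonglobal minimizer [7], while a real homogeneous QCQP with two constraints can have infinitely many [8]. Under regularity assumptions, a complex QCQP with one constraint has none [9]. Each of these results starts from a prescribed form of the feasible set.

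In geometry, the question is a version of the two-piece property [10], [11]. For two sensors the directions form a sphere, and the answer is essentially Banchoff's theorem [10]: the region is the sphere with disjoint round discs removed. In higher dimensions, the closest result we know is that of Arocha, Bracho, and Montejano [12]. It states that a convex body whose nontrivial sections by complex lines are discs is a complex ellipsoid. Closed sets whose nontrivial line sections are circles are studied in [13]. In our problem the set need not be convex or full-dimensional, and a line section can have infinitely many holes.

In this paper, we classify, for any number of sensors, the closed regions on which no data and no covariance produce a spurious local maximum. To our knowledge, no such classification was available beyond two sensors. The quadratic description of these regions is a conclusion of the theorem, not a hypothesis. We also show that there is no intermediate behavior: over all data and covariances, either local maxima are global or they satisfy no constant-factor guarantee.

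Section II formulates the problem. Section III gives the classification and a solution procedure for the regions it identifies. Section IV applies it to radar constraints and adaptive detectors. Section V concludes, and the longer proofs are in the Appendix.

### A. Notation

We write $j=\sqrt{-1}$, $(\cdot)^*$ for the conjugate, and $(\cdot)^\dagger$ for the conjugate transpose. Throughout, $N\ge2$. The *direction* $[p]$ of a nonzero $p\in\mathbb C^N$ is its class up to complex scaling, and $\mathbb P$ is the compact space of all directions. For $V\subset\mathbb C^N$, $[V]$ is the set of directions of its nonzero vectors. The closure and boundary of $O$ are $\overline O$ and $\partial O$. For Hermitian $H$, we put $H(p)=p^\dagger Hp$ and regard $\{H<0\}$, $\{H=0\}$, and so on as subsets of $\mathbb P$.

A *line* $L\subset\mathbb P$ is the set of directions of a two-dimensional complex subspace. A basis $q,p$ identifies it with $\mathbb C\cup\{\infty\}$ through $\zeta\mapsto[q+\zeta p]$, with $[p]$ at infinity. Ordinary real lines are called *straight lines*. A *circle* in $L$ is the zero set of a form which is indefinite on $L$. A *disc* in $L$ is a nonempty set $L\cap\{H<0\}$. It is one open side of a circle, $L$ minus a point, or $L$ itself.

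A disc omitting $\infty$ is a Euclidean disc, a half-plane, or $\mathbb C$, and is therefore convex. Since discs are connected, so is every set $\{H<0\}$. If $H$ is indefinite, the boundary of $\{H<0\}$ is $\{H=0\}$.

## II. SPURIOUS MAXIMA OF THE STEERING LIKELIHOOD: PROBLEM FORMULATION

The model of [1] is $z_t=\alpha_tp+w_t$, $t=1,\dots,n$, where the $w_t$ are independent zero-mean circular Gaussian vectors with covariance $M\succ0$. After maximization over the amplitudes, the log-likelihood ratio against disturbance alone is

$$R(p)=\frac{p^\dagger Qp}{p^\dagger Bp},\qquad B=M^{-1}.\tag{1}$$

The numerator depends on the amplitude model.

1) **Scenario 1.** The $\alpha_t$ are unrestricted. Then $Q=BZZ^\dagger B$ with $Z=[z_1,\dots,z_n]$, so $Q$ can be any positive semidefinite matrix of rank at most $n$.

2) **Scenario 2.** Here $\alpha_t=\alpha\beta_t$ with $\beta\neq0$ known. Then $Q=Bz_\beta z_\beta^\dagger B$ with $z_\beta=\sum_t\beta_t^*z_t/\|\beta\|$, so $Q$ can be any positive semidefinite matrix of rank at most one.

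Since $R$ depends only on $[p]$, a *region* will mean any nonempty closed set $\Omega\subset\mathbb P$. In [1], a unit vector must satisfy $p^\dagger Ap+2\Re(b^\dagger p)+c\ge0$. Optimizing its phase shows that the corresponding region is

$$\Omega=\{h\ge0\},\qquad h(p)=p^\dagger(A+cI)p+2|b^\dagger p|\,\|p\|.\tag{2}$$

A local maximizer of $R$ on $\Omega$, strict or not, is *spurious* if it is not global. Any feasible unit vector with a spurious direction is also spurious for the problem posed on the sphere. We call $\Omega$ *benign* if no pair $Q\succeq0$, $B\succ0$ has a spurious maximizer.

To express a stable failure, let $\kappa\ge1$. We say that $(Q,B)$ has a *$\kappa$-trap* if some open set $O\subset\mathbb P$ satisfies

$$\max_{\Omega\cap\partial O}R<\max_{\Omega\cap\overline O}R<\frac1\kappa\max_\Omega R,\tag{3}$$

where the maximum over the empty set is $-\infty$. The middle maximum is then attained at a spurious maximizer. All three terms are continuous in $(Q,B)$, so the pairs having a $\kappa$-trap form an open set.

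## III. CLASSIFICATION OF THE BENIGN REGIONS AND SOLUTION OF THE ML PROBLEM

### A. Classification of the Benign Regions

Consider the following two families.

- **Type I.** $\Omega=[W]\cap\bigcap_k\{H_k\ge0\}$, where $W$ is a complex subspace. The family $(H_k)$ is empty, finite, or countable, each $H_k$ is indefinite on $W$, and the *holes* $[W]\cap\{H_k<0\}$ are pairwise disjoint.
- **Type II.** $\Omega=[V]$, where $V\neq\{0\}$ is a real-linear subspace of $\mathbb C^N$. Real and conjugate-symmetric steering vectors are examples.

**Theorem 3.1:** For a nonempty closed $\Omega\subset\mathbb P$, the following are equivalent.

(a) $\Omega$ is benign.

(b) No $B\succ0$ and rank-one $Q\succeq0$ have a spurious maximizer on $\Omega$.

(c) For every line $L$, each connected component of $L\setminus\Omega$ is a disc.

(d) $\Omega$ is of Type I or Type II.

A benign region with nonempty interior is of Type I with $W=\mathbb C^N$.

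In particular, Scenarios 1 and 2 single out the same regions. Clearly (a) implies (b), and the next three lemmas supply the rest of the proof.

**Lemma 3.2:** Condition (d) implies (c), and (c) implies (a).

*Proof:* See Appendix A. ■

**Lemma 3.3:** Suppose that (c) fails.

(i) For every $\kappa\ge1$, some $B\succ0$ and rank-one $Q\succeq0$ have a $\kappa$-trap.

(ii) For every fixed $B\succ0$, some $Q\succeq0$ of rank at most $N-1$ gives a $1$-trap.

*Proof:* See Appendix B. ■

**Lemma 3.4:** Condition (c) implies (d). If $\Omega$ also has nonempty interior, it is of Type I with $W=\mathbb C^N$.

*Proof:* See Appendices C and D. ■

Lemma 3.4 is the main step. We touch $\Omega$ with a ball and send the contact point to infinity. The part of $\Omega$ facing the ball becomes the graph of an upper semicontinuous function. Condition (c) forces this function either to be quadratic or to be finite only on a proper real affine subspace. These alternatives lead to the two types.

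### B. Solution of the ML Problem on a Benign Region

On a region of Type II, a real basis of $V$ turns (1) into a real generalized eigenvalue problem. On a region of Type I, we may work inside $W$ and assume $W=\mathbb C^N$. At most one constraint is then needed for each data set.

**Algorithm 1: ML steering direction on a region of Type I**

**Input:** $Q$, $B$, and $(H_k)$. **Output:** A global maximizer of $R$ on $\Omega$.

1. Compute an unconstrained maximizer $q$ of $R$. If $[q]\in\Omega$, output it and stop.
2. Find the unique $k$ with $H_k(q)<0$. Compute a maximizer $p$ of $R$ on $\{H_k\ge0\}$ by the method of [1].
3. If $H_k(p)=0$, output $p$. Otherwise, output a zero of $H_k$ on the line joining $[p]$ and $[q]$.

The output is feasible because the boundary of one hole cannot meet another hole. If $H_k(p)>0$, then $p$ is an unconstrained local maximizer, hence a global one. In that case $p$ and $q$ lie in the top generalized eigenspace, and their whole line is optimal. In either case the output maximizes $R$ on $\{H_k\ge0\}\supset\Omega$.

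It follows that the relaxation

$$\max\{\operatorname{tr}(QX):\ \operatorname{tr}(BX)=1,\ \operatorname{tr}(H_kX)\ge0\ \text{for all }k,\ X\succeq0\}$$

is tight. Indeed, its value lies between $\max_\Omega R$ and the value of the relaxation retaining only the selected constraint, if any, which is tight by [1], [3]. This is the mechanism known for non-intersecting constraints [5], [6]. What Theorem 3.1 adds is that every benign region with interior has this form.

## IV. APPLICATIONS

### A. A General Quadratic Steering Constraint

**Proposition 4.1:** Suppose that $h$ in (2) takes both positive and negative values. The region (2) is benign if and only if $b=0$ or $A=\alpha I+\beta bb^\dagger$ for some real $\alpha,\beta$.

*Proof:* See Appendix E. ■

Let $p_0$ be the unit nominal steering vector. For the four constraints of [1], provided $h$ takes both signs, we obtain the following.

- **Conic and exterior conic constraints.** These have $b=0$ and are benign.
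- **Elliptical constraint** $(p-p_0)^\dagger E(p-p_0)\le1$, with $E\succ0$. Here $A=-E$ and $b=Ep_0\ne0$. If $E=\alpha I+\beta bb^\dagger$, then $\alpha\neq0$, and multiplying by $p_0$ shows that $b$ is parallel to $p_0$. Hence the region is benign exactly when
$$E\in\operatorname{span}_{\mathbb R}\{I,\ p_0p_0^\dagger\}.\tag{4}$$
- **Exterior elliptical constraint**, with $E\succ0$. Now $A=E$ and $b=-Ep_0$, so the criterion is again (4).

The choice $E=I/\epsilon$ used in the simulations of [1] satisfies (4). For every positive definite ellipsoid which violates (4) and excludes some direction, Lemma 3.3 gives arbitrarily poor local maxima. Thus a tight SDP relaxation does not imply a benign region.

**Example.** Let $N=2$, $M=I$, $p_0=[1,-1]^T/\sqrt2$, and $E=\rho\begin{bmatrix}2&1\\1&1\end{bmatrix}$ with $\rho>1/2$. The elliptical constraint reads

$$|p_1+p_2|^2+|p_1-1/\sqrt2|^2\le1/\rho .$$

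Take one snapshot $z=[1,e^{j\eta}]^T$. For $\eta=0$ we have $R=|p_1+p_2|^2$ on unit vectors. Its maximum $1/\rho$ is attained at exactly two directions, $[1,e^{\pm j\phi}]^T/\sqrt2$, where $\phi\in(0,\pi)$ and $1+\cos\phi=1/\rho$.

For small $\eta$, a local maximum persists near each of them. By the envelope theorem, the two local maximum values have derivatives $\pm\sin\phi$ at $\eta=0$. One of them is therefore spurious for small $\eta\ne0$. This happens in white noise, however small the ellipsoid is.

### B. Several Acceptance and Rejection Cones

**Proposition 4.2:** Let $\Omega=\bigcap_{i=1}^m\{A_i\ge0\}$ with $A_i$ Hermitian. Suppose that some vector satisfies all the inequalities strictly, and that deleting any one of them enlarges $\Omega$. Then $\Omega$ is benign if and only if, for all $i\neq k$, there is $\mu>0$ with $A_i+\mu A_k\succeq0$.

*Proof:* See Appendix F. ■

Under these assumptions, an acceptance cone with several rejection cones is benign exactly when the open rejection cones are pairwise disjoint and lie in the acceptance cone.

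### C. Adaptive Detection

Let $S$ be the scatter matrix of at least $N$ secondary snapshots. Up to a factor independent of $p$, the three range-spread detectors of [1, Sec. IV-A] maximize (1) with

$$B=S^{-1},\qquad Q=S^{-1}ZTZ^\dagger S^{-1}.$$

Here $T=(I+Z^\dagger S^{-1}Z)^{-1}$ for the one-step test and $T=I$ for the two-step tests.

**Corollary 4.3:** Let $\Omega$ be a region which is not benign. Fix any true covariance $M\succ0$ and any signal, possibly zero.

(i) For each of these detectors, every $n\ge1$, and every $\kappa\ge1$, a $\kappa$-trap occurs with positive probability.

(ii) If $M$ is known, then in Scenario 1 with $n\ge N-1$ a spurious maximizer occurs with positive probability.

*Proof:* The data have a positive density, $(Q,B)$ depends continuously on them, and (3) is an open condition. One data set with a trap therefore suffices. For (i), $S$ can be any positive definite matrix. A matrix $Z$ with one nonzero column then realizes any rank-one $Q$ up to a positive factor, which does not affect (3). Apply Lemma 3.3(i). For (ii), apply Lemma 3.3(ii) with $B=M^{-1}$. ■

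## V. CONCLUSIONS

We have determined the closed uncertainty regions on which the steering likelihood has no spurious maximum for any data and covariance. They are complex subspaces with disjoint conic holes, and the directions of real-linear subspaces. Every other closed region admits stable local maxima of arbitrarily poor quality. This includes the positive definite ellipsoids that exclude some direction and violate (4), for which a global method such as that of [1] gives a guarantee that local optimality cannot.

We have not estimated the probabilities in Corollary 4.3. Nor have we classified the regions that are safe for one fixed covariance when the rank of $Q$ is less than $N-1$. Both questions are left for future work.

## APPENDIX

### A. Proof of Lemma 3.2

Let $\Omega$ be of Type I. A line not contained in $[W]$ meets $\Omega$ in at most one point. If $L\subset[W]$, then $L\setminus\Omega$ is the disjoint union of the open sets $L\cap\{H_k<0\}$, each of which is empty or a disc. This gives (c).

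Let $\Omega=[V]$ be of Type II, and let $V_L$ be the intersection of $V$ with the complex plane defining $L$. Then $\Omega\cap L=[V_L]$. If this set has two points, $V_L$ contains $\mathbb R^2$ in a suitable complex basis. If $V_L=\mathbb R^2$, the section is a circle. Otherwise $\dim_{\mathbb R}V_L\ge3$, so $V_L$ meets every one-dimensional complex subspace of the plane nontrivially, and the section is $L$. Again (c) holds.

Now assume (c). Suppose that $[p]$ is a local maximizer and that $[q]\in\Omega$ has $R(q)>R(p)$. Put $H=R(p)B-Q$, and parametrize the line $L$ through the two points by $q+\zeta p$. Since $H(p)=0$, the function $H(q+\zeta p)$ is real affine in $\zeta$. Hence $D=L\cap\{H<0\}$ is a half-plane or $\mathbb C$, and it contains $0$.

For large $r$, the set $D_r=D\cap\{|\zeta|>r\}$ is connected and, by local maximality, misses $\Omega$. The component of $L\setminus\Omega$ containing it is a disc omitting $\infty$, so it is convex. It therefore contains the convex hull of $D_r$, which is $D$. This contradicts $[q]\in\Omega$. ■

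### B. Proof of Lemma 3.3

*A disconnected section.* This first step is the planar result of [10]; we include a proof. Put $K=\Omega\cap L$, and let $G$ be a component of $L\setminus K$ which is not a disc. Then $K$ has at least two points. Send a point of $G$ to infinity, and let $\Gamma$ bound the smallest closed Euclidean disc containing $K$. By minimality, $\Gamma$ contains two points of $K$. It also contains a point outside $K$, since otherwise $G$ would be the exterior of $\Gamma$.

Change coordinates so that these three points are $0$, $\infty$, and $1$, respectively. Replacing $\zeta$ by $1/\zeta$ if necessary, we may assume that $K$ lies in the closed lower half-plane, including $\infty$. Let

$$\Delta=\{-\epsilon\le\arg\zeta\le\pi-\epsilon\}\cup\{0,\infty\}.$$

For small $\epsilon>0$, the set $K\cap\Delta$ contains $0$ and $\infty$ and misses the unit circle. It is thus a union of two disjoint nonempty compact sets $K_1,K_2$. Choose open sets $O_i\supset K_i$ in $\mathbb P$ with disjoint closures.

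*Thickening the section.* Choose coordinates in which $L=\{p_3=\dots=p_N=0\}$ and $\Delta=L\cap\{|p_1|\ge|p_2|\}$. Set

$$J_k(p)=|p_1|^2-|p_2|^2-k\sum_{i\ge3}|p_i|^2 .$$

The compact sets $\Omega\cap\{J_k\ge0\}$ decrease to $K_1\cup K_2$, so they lie in $O_1\cup O_2$ for large $k$. Fix such a $k$ and add a small positive multiple of $I$ to $J_k$. The resulting form $H$ is nonsingular, has exactly one positive eigenvalue, and satisfies

$$H>0\ \text{ on }K_1\cup K_2,\qquad H<0\ \text{ on }\Omega\setminus(O_1\cup O_2).\tag{5}$$

*Part (i).* Take $[q]\in K_1$, and put $v=Hq/\sqrt{H(q)}$ and $B_0=vv^\dagger-H$. Write $p=tq+r$ with $q^\dagger Hr=0$. Then $B_0(p)=-H(r)$, which is positive unless $r=0$. For $\delta>0$, set

$$Q=vv^\dagger,\qquad B=B_0+\delta vv^\dagger\succ0 .$$

The function $R-1/(1+\delta)$ has the sign of $H$, so (5) gives the first inequality of (3) with $O=O_2$. On $\overline{O_2}$ we have $R\le|v^\dagger p|^2/B_0(p)$, which is bounded independently of $\delta$. Since $R(q)=1/\delta$, the second inequality holds for small $\delta$.

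*Part (ii).* Let the unit vector $q$ maximize $H(p)/B(p)$ on $\Omega$. By (5), after relabeling, $[q]\in O_1$. Put $H'=H-\delta(I-qq^\dagger)$ with $\delta>0$. This leaves the ratio unchanged at $[q]$ and strictly lowers it elsewhere. For small $\delta$, (5) also holds for $H'$. Hence $H'(p)/B(p)$ satisfies (3) with $O=O_2$ and $\kappa=1$.

Let $\lambda$ be the minimum of this ratio on $\mathbb P$. Then $Q=H'-\lambda B$ is positive semidefinite and singular, and its ratio differs from the previous one by a constant. ■

### C. Proof of Lemma 3.4

Condition (c) has three consequences on any line $L$.

**(F1)** If $\Omega\cap L$ has at least two points, it has no isolated point.

Indeed, a punctured neighborhood of an isolated point lies in one disc. That disc must be $L$ minus the point.

**(F2)** Suppose $\infty\in\Omega$. If a nonconstant real affine function $\psi$ has finite supremum $\sigma$ on $\Omega\cap L\cap\mathbb C$, then $\{\psi=\sigma\}\subset\Omega$.

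The component containing $\{\psi>\sigma\}$ is a disc omitting $\infty$, so it is a parallel half-plane or $\mathbb C$. By the definition of $\sigma$, it equals $\{\psi>\sigma\}$. Its boundary lies in $\Omega$.

**(F3)** Suppose $H$ is not identically zero on $L$, vanishes at two points of $\Omega\cap L$, and is nonnegative on $\Omega\cap L$ with at most one exception. Then $L\cap\{H=0\}\subset\Omega$.

By (F1) there is no exception. Send one of the two zeros to infinity and apply (F2) to $-H$. The idea of propagating contact along circles is also used in [12].

*The upper envelope.* Restricting to the complex span of $\Omega$, assume that $\Omega$ spans the space. If the span has dimension at most two, or $\Omega$ contains all its directions, Type I is immediate. Assume therefore that $N\ge3$, and take a unit vector $q$ with $[q]\notin\Omega$.

The maximum $\gamma$ of $|q^\dagger p|^2/\|p\|^2$ on $\Omega$ lies in $(0,1)$. Let it be attained at $p_\star$. The form $H_0=\gamma I-qq^\dagger$ is nonsingular with one negative eigenvalue. It is nonnegative on $\Omega$, zero at $p_\star$, and negative at $q$. Completing $p_\star$ to a hyperbolic pair gives linear coordinates $(u,w,s)\in\mathbb C\times\mathbb C^{N-2}\times\mathbb C$ such that

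$$p_\star=(0,0,1),\qquad H_0=\|w\|^2-\Im(su^*).$$

Define

$$f(w)=\sup\{\Im s:\ [(1,w,s)]\in\Omega\}\in[-\infty,\|w\|^2].$$

For fixed $w$, the line $s\mapsto[(1,w,s)]$ has $[p_\star]$ at infinity. Thus (F2) gives

$$\Im s=f(w)\ \Longrightarrow\ [(1,w,s)]\in\Omega\ \Longrightarrow\ \Im s\le f(w).\tag{6}$$

Taking $s=jf(w)$ and using that $\Omega$ is closed, we see that $f$ is upper semicontinuous. Its domain $F=\{f>-\infty\}$ is nonempty because $\Omega$ spans the space.

Let $\mathcal G$ be the set of functions $\alpha|\zeta|^2+\ell(\zeta)$ on $\mathbb C$, with $\alpha$ real and $\ell$ real affine.

**Lemma C.1:** For any $w_0$ and any $w_1\ne0$, either $\zeta\mapsto f(w_0+\zeta w_1)$ belongs to $\mathcal G$, or its domain is empty, a point, or a straight line.

This is proved in Appendix D. It shows that $F$ contains the straight line through any two of its points. So $F$ is a real affine subspace.

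*Case 1: $F=\mathbb C^{N-2}$.* Then $f$ is a polynomial of degree at most two on every straight line. Lagrange interpolation in each real coordinate shows that $f$ is a polynomial, and its total degree must be at most two. By Lemma C.1, its quadratic part is unchanged under $w\mapsto jw$, so that part is Hermitian. Hence

$$f(w)-\Im s=H(1,w,s)$$

for an indefinite Hermitian form $H$. By (6), the inclusions

$$\{H=0\}\subset\Omega\subset\{H\ge0\}\tag{7}$$

hold in the chart $u\neq0$.

To extend them, join a point $[p]$ with $u=0$ to a zero of $H$ in the chart. All other points of this line lie in the chart. If $[p]\in\Omega$, then (F1) gives $H(p)\ge0$. If $H(p)=0$, the zeros of $H$ on the line form a circle or the whole line, so $[p]$ is a limit of points of $\Omega$. Thus (7) holds on $\mathbb P$.

The connected open set $\{H<0\}$ misses $\Omega$ and has its boundary in $\Omega$. It is therefore a component of $\mathbb P\setminus\Omega$. It contains $[q]$: the inequality $H_0(q)<0$ places $[q]$ in the chart, with $\Im s>\|w\|^2\ge f(w)$.

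*Case 2: $F\neq\mathbb C^{N-2}$.* Then $\Im(a^\dagger w+a_0)=0$ on $F$ for some $a\ne0$ and $a_0\in\mathbb C$. Put $u'=a^\dagger w+a_0u$ and $\pi(p)=(u,u')$. The nonzero form $H=\Im(u'u^*)$ vanishes on all of $\Omega$. Every direction of $\Omega$ with $\pi\neq0$ therefore has a representative in

$$X=\{p:\ \pi(p)\in\mathbb R^2\setminus\{0\},\ [p]\in\Omega\}.$$

The set $X$ is invariant under nonzero real scaling. Also $\pi(X)$ spans $\mathbb R^2$, since otherwise $\Omega$ would lie in a complex hyperplane.

Let $p,r\in X$. If $\pi(p)$ and $\pi(r)$ are independent, then $H(p+\zeta r)$ is a nonzero multiple of $\Im\zeta$, and (F3) gives $p+r\in X$. If they are dependent, choose $r'\in X$ with $\pi(r')$ independent of them. Two applications of the previous statement give $p+r+\epsilon r'\in X$ for all real $\epsilon\neq0$. Hence $V=\overline X$ is a real-linear subspace, and $[V]\subset\Omega$.

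Conversely, join a point of $\Omega$ with $\pi=0$ to a point of $[X]$. By (F1), it is a limit of points of $[X]$. Since $[V]$ is closed, $\Omega=[V]$.

*Conclusion.* If Case 2 occurs for some $q$, then $\Omega$ is of Type II. Otherwise each of the at most countably many components of $\mathbb P\setminus\Omega$ is a hole, and $\Omega$ is of Type I. A region with interior spans $\mathbb C^N$, and no nonzero form vanishes on it, which excludes Case 2. ■

### D. Proof of Lemma C.1

Write $f(\zeta)$ for the restriction. Every real affine function can be written as $\ell(\zeta)=\Im(a\zeta+a_0)$. On the line $\zeta\mapsto[(1,w_0+\zeta w_1,a\zeta+a_0)]$, let $K_\ell\subset\mathbb C$ be the set of finite points belonging to $\Omega$. By (6),

$$\{\ell=f\}\subset K_\ell\subset\{\ell\le f\}.\tag{8}$$

Since (8) holds for all $\ell$, we may subtract a real affine function from $f$, or make a complex affine change of $\zeta$.

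A *majorant* is a function $g\in\mathcal G$ with $g\ge f$. It *touches* $f$ where $g=f$, and any such point is a *contact point*. One majorant is $g_0=\|w_0+\zeta w_1\|^2$.

Contact points are dense in the domain of $f$. To see this, let $f(\zeta_1)$ be finite and $k>0$. The upper semicontinuous function $f-g_0-k|\zeta-\zeta_1|^2$ attains its maximum at some $\zeta_k$. This is a contact point, and $k|\zeta_k-\zeta_1|^2\le g_0(\zeta_1)-f(\zeta_1)$. Let $k\to\infty$.

*Step 1. If a majorant $g$ touches $f$ at two points, then either $f=g$, or $g$ is affine and touches $f$ exactly along a straight line.*

Let $\zeta_1,\zeta_2$ be the points, and let $\Lambda$ be the straight line through them. Take any affine $\ell\ne g$ agreeing with $g$ at both. By (8), both points lie in $K_\ell$, and $g-\ell\ge0$ on $K_\ell$. The function $g-\ell$ represents a Hermitian form on the corresponding line, so (F3) gives $\{g=\ell\}\subset K_\ell$. By (8) again, $f=g$ on $\{g=\ell\}$.

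If $g$ is not affine, $\ell$ can be chosen to agree with $g$ at any third point outside $\Lambda$. Then $f=g$ outside $\Lambda$, and everywhere by upper semicontinuity. If $g$ is affine, we obtain $f=g$ on $\Lambda$. The set $\{f=g\}$ then contains the straight line through any two of its points, so it is $\Lambda$ or $\mathbb C$.

*Step 2. If the domain has at least two points, then at every contact point there is a touching majorant which also touches elsewhere.*

Move the contact point to $0$ and subtract the affine part of a touching majorant. Then $f(0)=0$ and $f\le\alpha|\zeta|^2$ for some $\alpha$. Hence

$$m=\sup_{\zeta\ne0}\frac{f(\zeta)}{|\zeta|^2}$$

is finite. Take $\zeta_1\ne0$ in the domain, and put $m_1=f(\zeta_1)/|\zeta_1|^2$. Choose $a$ with

$$\Im(a\zeta_1)=f(\zeta_1),\qquad |a|>\max(|m|,|m_1|).$$

This is possible because $\Re(a\zeta_1)$ is free. For $\ell=\Im(a\zeta)$, both $0$ and $\zeta_1$ lie in $K_\ell$.

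Use the coordinate $\xi=1/\zeta$ on this line, so that the point at infinity belongs to $\Omega$. Consider the nonconstant linear function

$$\psi(\xi)=\Im(a\xi^*)=\ell(\zeta)/|\zeta|^2 .$$

By (8), $\psi\le m$ on $K_\ell\setminus\{0\}$. By (F1), the same bound holds at $\xi=0$ if that point is in $\Omega$. Also $\psi=m_1$ at $\xi=1/\zeta_1$. So (F2) yields a straight line $\{\psi=\sigma\}\subset\Omega$ with $m_1\le\sigma\le m$.

Since $|\sigma|<|a|$, this straight line meets $|\xi|=1$. At an intersection point, (8) gives $f\ge\ell=\sigma\ge m_1$. As $\zeta_1$ was arbitrary, the supremum of $f$ on the unit circle is $m$. It is attained by upper semicontinuity. Thus $m|\zeta|^2$ touches $f$ at $0$ and on the unit circle.

*Step 3. If $f\notin\mathcal G$ and its domain has at least two points, the domain is a straight line.*

By Steps 1 and 2, every contact point has an affine majorant which touches $f$ exactly along a straight line through that point. Subtract one such majorant. Then $f\le0$, with equality exactly on a straight line $\Lambda$.

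Suppose that the domain is larger than $\Lambda$. By density, some contact point lies outside $\Lambda$. Normalize so that $\Lambda=\mathbb R$ and this point is $j$. Write $\zeta=x+jy$ and $f(j)=-d$, where $d>0$. An affine majorant touching at $j$ is nonnegative on $\mathbb R$, so it equals a constant $e\ge0$ there. Therefore

$$f\le\min\{0,\ e-(d+e)y\}.$$

Take $\ell=d(x-1)$. By (8), $K_\ell$ contains $1$ and $j$, and it misses both half-planes

$$D_1=\{x>1\},\qquad D_2=\{dx+(d+e)y>d+e\}.$$

Their edges are not parallel, so they overlap. By (c), they lie in one disc disjoint from $\Omega$.

The complement $\Delta$ of this disc contains $1$ and $j$ and misses $D_1$. It is thus either $\{x\le1\}\cup\{\infty\}$ or a closed Euclidean disc tangent to $x=1$ at $1$. Since $j\in\Delta$, in both cases $\Delta$ contains the closed unit disc. But the unit disc meets $D_2$, because $\sqrt{d^2+(d+e)^2}>d+e$. This contradiction completes the proof. ■

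### E. Proof of Proposition 4.1

If $b=0$, the region has the single hole $\{A+cI<0\}$. Suppose next that $b\neq0$ and $A=\alpha I+\beta bb^\dagger$. On unit vectors, $h=\alpha+c+\beta t+2\sqrt t$ with $t=|b^\dagger p|^2$. This function is concave in $t$, so $\Omega=\{t_-\le t\le t_+\}$ with $0\le t_-<t_+\le\|b\|^2$. The complement is the disjoint union of $\{bb^\dagger-t_-I<0\}$ and $\{t_+I-bb^\dagger<0\}$. After discarding an empty set, if any, we see that $\Omega$ is of Type I.

Conversely, let $\Omega$ be benign and $b\ne0$. Since $h$ takes both signs, Theorem 3.1 provides a hole $\{H<0\}$ with $H$ indefinite. Its boundary $Y=\{H=0\}$ lies in $\partial\Omega$, so $h=0$ on $Y$.

Any two points of $Y$ lie on a circle contained in $Y$. As the direction of a unit vector $p$ runs over a circle, $pp^\dagger$ runs over a Euclidean circle in the space of Hermitian matrices. Hence

$$(\xi_1,\xi_2)=\big(p^\dagger(A+cI)p,\ |b^\dagger p|^2\big)$$

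runs over an ellipse, a segment, or a point. Since $h=0$, this set lies on the parabola $\xi_1^2=4\xi_2$, and so it is a point. Thus $(\xi_1,\xi_2)$ equals a constant $(c_1,c_2)$ on $Y$. Both $A+(c-c_1)I$ and $bb^\dagger-c_2I$ therefore vanish on $Y$.

A Hermitian form $G$ vanishing on $Y$ is a real multiple of $H$. Indeed, on the line joining any point of $\{H>0\}$ to any point of $\{H<0\}$, it vanishes on the circle $H=0$ and is thus proportional to $H$. So $G/H$ is constant outside $Y$.

Finally, $bb^\dagger-c_2I\neq0$ because $N\ge2$ and $b\ne0$. Hence $A+(c-c_1)I$ is a real multiple of $bb^\dagger-c_2I$. ■

### F. Proof of Proposition 4.2

The assumptions make every $A_i$ indefinite. Yuan's lemma [14] states that the maximum of two real quadratic forms is everywhere nonnegative if and only if some convex combination of them is positive semidefinite. Applied on $\mathbb R^{2N}$, it shows that the stated condition is equivalent to pairwise disjointness of the sets $\{A_i<0\}$. Sufficiency follows from Theorem 3.1.

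Conversely, let $\Omega$ be benign. It has interior, so each connected set $\{A_i<0\}$ lies in a hole $\{H<0\}$. The boundary of this hole lies in $\partial\Omega$, where $\prod_kA_k(p)$ vanishes.

As a real quadratic form, $H$ has rank at least four and is therefore irreducible. An irreducible real polynomial which changes sign divides every polynomial vanishing on its real zeros [15, Theorem 4.5.1]. Hence some $A_k$ is a multiple of $H$. The multiple is positive, because both forms are nonnegative on the interior of $\Omega$.

Thus $\{A_i<0\}\subset\{A_k<0\}$, and irredundancy forces $k=i$. Each set $\{A_i<0\}$ is therefore a hole. These holes are distinct by irredundancy, and so they are disjoint. ■
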